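\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\CF}{\mathrm{CF}}
\newcommand{\HH}{\mathrm{H}}

\title{Sharp bounds on the improved submodular formulation of the sequential competitive facility location problem under partially binary rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear programming (LP) relaxations of the sequential competitive facility location problem under partially binary rule, where a leader opens $p$ facilities and a follower then opens $r$. The main theorem of Guo, Wang, Chen and Dai (2025) states that their improved submodular inequalities describe the convex hull of the hypograph of the leader's share for each fixed follower's choice. We show that this statement is false in general, and that it holds if and only if a 0-1 matrix defined by the customers' rankings is balanced. We then determine the strength of their whole formulation, with all follower's choices present. If each customer's utilities differ by a factor of at most $\kappa$, its worst-case integrality gap is
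\[
\frac{\sqrt\kappa}{4\sqrt{e-1}}+O(\kappa^{1/3}).
\]
Unless $\mathrm{NP}=\mathrm{coNP}$, no relaxation whose bounds have short certificates improves even the leading constant. A configuration formulation with an NP-hard pricing problem does improve it, to $1/8$. Finally, we find the order of the gap for fixed budgets. It is bounded for $p>r$, of order $\ln\kappa/\ln\ln\kappa$ for $p=r$, and of order $\exp(\sqrt{2\ln(r/p)\ln\kappa})/\sqrt{\ln\kappa}$ for $p<r$.
\end{abstract}

\section{Introduction}

In competitive facility location, rival firms choose sites and customers divide their demand among them. Models differ in the order of moves and in the customers' choice rule. In the sequential problem (SCFLP), a leader commits to $p$ sites, after which a follower chooses $r$ sites. Under the binary rule, a customer uses only the most attractive open facility. Under the proportional rule, she uses all of them, in proportion to their utilities. The partially binary rule of Hakimi \cite{Hak} lies in between: she picks the best facility of each firm and splits her demand between these two in proportion to their utilities.

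Exact methods for the SCFLP rest on LP bounds. This paper asks how good these bounds are under the partially binary rule, and how good they can be made.

\subsection{Solution approaches and their bounds}

For the binary rule, Roboredo and Pessoa \cite{RP} gave a branch-and-cut algorithm, and Noltemeier et al.\ \cite{NSW} proved hardness results. For the proportional rule, Qi et al.\ \cite{QJS} gave a branch-and-cut algorithm that uses the submodular inequalities of Nemhauser and Wolsey \cite{NW}. They also showed that their model has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$. For the same rule, Xiao et al.\ \cite{XLCD} recently compared the LP bounds given by different partitions of the customer set.

For the partially binary rule, Biesinger et al.\ \cite{BHR} proposed an evolutionary heuristic. The work closest to ours is that of Guo et al.\ \cite{GWCD}. They introduced the improved submodular inequalities, a formulation (GSF) built from them, and an extended formulation (EF) with the same LP bound, and they solved instances with 1000 customers and sites. They explain the strength of (GSF) by their Theorem~4.3, the convex hull statement examined here. We know of no earlier worst-case bound on the integrality gap of (GSF).

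Once the follower's choice is fixed, the leader faces a classical location problem. Its LP relaxation is within a factor $1-1/e$ of the optimum \cite{CFN,AS}, and this factor is the approximability threshold \cite{Fei}. The relaxation has been linked to balanced matrices on trees \cite{Tam}, and its integrality to odd cycles in general graphs \cite{BB}. These results do not bound the gap of (GSF), because the follower reacts to whichever integer solution a rounding procedure returns. Committees that resist a reacting challenger are studied in social choice \cite{CJMW,CLRVW,SNL}. We return to that work in Section~\ref{sec:budgets}.

\subsection{Contributions}

Let $\kappa$ bound the ratio between any two utilities of the same customer.
\begin{enumerate}
\item We show that Theorem~4.3 of \cite{GWCD} fails with three customers and three sites, and we characterize the instances for which it holds (Theorem~\ref{thm:hull}). The error does not affect the validity of the inequalities or the correctness of the algorithms in \cite{GWCD}.
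\item Our main result is a guarantee for the whole formulation on every instance (Theorem~\ref{thm:main}). The worst-case gap of (GSF) is $\sqrt\kappa/(4\sqrt{e-1})+O(\kappa^{1/3})$. We also determine it up to $O((\kappa-1)^3)$ as $\kappa\to1$, and give an explicit bound for all $\kappa$. A configuration formulation has the smaller gap $\sqrt\kappa/8+O(1)$.
\item We prove a hardness result that matches the gap of (GSF) at both ends of the range of $\kappa$ (Theorem~\ref{thm:hard}). Thus, unless $\mathrm{NP}=\mathrm{coNP}$, no family of efficiently verifiable cuts improves (GSF) asymptotically in the worst case.
\item We determine the order of the gap for every fixed pair $(p,r)$ (Theorem~\ref{thm:budgets}). The proof includes an exact formula for the share that the leader can always secure when $p\le r$.
\end{enumerate}

\subsection{Organization and notation}

Section~\ref{sec:form} defines the problem and its relaxations. Sections~\ref{sec:hull}--\ref{sec:budgets} present the four contributions in order, and Section~\ref{sec:concl} concludes. The counterexample and the longer proofs are in the appendices.

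We write $[n]=\{1,\dots,n\}$, $(a)^+=\max\{a,0\}$ and $x(N)=\sum_{j\in N}x_j$. A 0-1 vector is identified with its support. For an event $\mathcal E$, we write $\E[Z;\mathcal E]=\E[Z\mathbf 1_{\mathcal E}]$. All random variables take finitely many values.

\section{Problem formulation}\label{sec:form}

Customer $i\in[m]$ has demand $w_i>0$, where $\sum_iw_i=1$, and utility $v_{ij}>0$ for site $j\in[n]$. Given $p,r\in[n]$, let $\X$ and $\Y$ be the sets of vectors in $\{0,1\}^n$ with exactly $p$ and exactly $r$ ones. As in \cite{GWCD}, the two firms may choose the same site. Put
\[
h(a,b)=\frac a{a+b},\qquad a_i(x)=\max_{j\in[n]}v_{ij}x_j,\qquad g(x,y)=\sum_{i=1}^mw_i\,h(a_i(x),a_i(y)).
\]
The optimal value of the SCFLP is $\nu^*=\max_{x\in\X}\min_{y\in\Y}g(x,y)$. The \emph{spread} of an instance is $\max_{i,j,k}v_{ij}/v_{ik}$. Scaling one customer's utilities does not change $g$, so for spread at most $\kappa$ we assume $v_{ij}\in[1,\kappa]$.

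For $y\in\Y$, let $\U_y=\{(\eta,x)\in\R\times\{0,1\}^n:\eta\le g(x,y)\}$. Put $c^y_{ij}=h(v_{ij},a_i(y))$ and $c^y_{i,n+1}=0$. The improved submodular inequalities are
\begin{equation}\label{eq:isi}
\eta\le\sum_{i=1}^mw_i\Big(c^y_{i\ell_i}+\sum_{j=1}^n(c^y_{ij}-c^y_{i\ell_i})^+x_j\Big),\qquad(\ell_1,\dots,\ell_m)\in[n+1]^m .
\end{equation}
Let $\CP_y$ be the set of $(\eta,x)\in\R\times[0,1]^n$ that satisfy them. Formulation (GSF) maximizes $\eta$ over $x\in\X$ subject to \eqref{eq:isi} for all $y\in\Y$. Its LP bound is
\[
\nu_\LP=\max\{\eta:\ x([n])=p,\ (\eta,x)\in\CP_y\ \ \forall\,y\in\Y\}.
\]
Let $\nu_\HH$ be the bound obtained when each $\CP_y$ is replaced by $\conv(\U_y)$. We also consider the configuration formulation (CF), whose LP bound is
\[
\nu_\CF=\max\Big\{\eta:\ \lambda\in\R_+^\X,\ \sum_{x\in\X}\lambda_x=1,\ \eta\le\sum_{x\in\X}\lambda_xg(x,y)\ \ \forall\,y\in\Y\Big\}.
\]
Requiring $\lambda$ to be binary gives the SCFLP. The next lemma is an integral form of the closed formula in \cite[Section 5.1]{GWCD}.

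\begin{lemma}\label{lem:f}
We have $\CP_y=\{(\eta,x)\in\R\times[0,1]^n:\eta\le f_y(x)\}$, where
\[
f_y(x)=\sum_{i=1}^mw_i\int_0^1\min\{1,\,x(\{j:c^y_{ij}>\tau\})\}\,d\tau .
\]
\end{lemma}
\begin{proof}
Fix $i$, drop the indices $i$ and $y$, and let $\xi(\tau)=x(\{j:c_j>\tau\})$. The bracket in \eqref{eq:isi} equals $\int_0^{c_\ell}1\,d\tau+\int_{c_\ell}^1\xi(\tau)\,d\tau$, which is at least $\int_0^1\min\{1,\xi(\tau)\}\,d\tau$. Equality holds when $c_\ell$ is the smallest of $c_1,\dots,c_{n+1}$ with $\xi(c_\ell)\le1$.
\end{proof}

For binary $x$ we have $f_y(x)=g(x,y)$. Hence $\conv(\U_y)\subseteq\CP_y$, and
\[
\nu^*\le\nu_\CF\le\nu_\HH\le\nu_\LP .
\]
We use Lemma~\ref{lem:f} in two forms. First, let $\N$ be the family of sets $\{j:v_{ij}\ge v_{i\ell}\}$ with $i\in[m]$ and $\ell\in[n]$. Since $c^y_{ij}$ is positive and strictly increasing in $v_{ij}$,
\begin{equation}\label{eq:cover}
f_y(x)=\sum_{N\in\N}\omega^y_N\min\{1,x(N)\}\qquad\text{with all }\omega^y_N>0 .
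\end{equation}
Second, if $x([n])\ge1$, then
\begin{equation}\label{eq:prob}
f_y(x)=\sum_{i=1}^mw_i\,\E\,h(A_i,a_i(y)),\qquad\text{where }\Pb(A_i>t)=\min\{1,x(\{j:v_{ij}>t\})\}.
\end{equation}

\section{When the improved submodular inequalities give the convex hull}\label{sec:hull}

Theorem~4.3 of \cite{GWCD} asserts that $\conv(\U_y)=\CP_y$ always holds. Appendix~\ref{app:ex} gives a counterexample and locates the error. Here we find the correct condition.

A 0-1 matrix is \emph{balanced} if it has no square submatrix of odd order with exactly two ones in each row and each column \cite{Ber}. We use the following classical theorem \cite{FHO,CCV}. If $M$ is balanced and each row of $Mx$ is constrained to be either $\le1$ or $\ge1$, then the solutions in $[0,1]^n$ form an integral polytope. Let $M$ be the matrix whose rows are the incidence vectors of the sets in $\N$. It depends only on how the customers rank the sites.

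\begin{theorem}\label{thm:hull}
For every instance, the following are equivalent:
\begin{enumerate}
\item[(i)] $\conv(\U_y)=\CP_y$ for some $y\in\Y$;
\item[(ii)] $\conv(\U_y)=\CP_y$ for all $y\in\Y$;
\item[(iii)] $M$ is balanced.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (iii) and take $x\in[0,1]^n$. Consider the polytope of all $x'\in[0,1]^n$ such that, for each $N\in\N$, $x'(N)\le1$ if $x(N)\le1$ and $x'(N)\ge1$ otherwise. It contains $x$ and is integral, so $x=\E X$ for a random binary point $X$ in it. By \eqref{eq:cover}, every $f_y$ is affine on this polytope. Thus $f_y(x)=\E\,g(X,y)$ for all $y$, which gives (ii). Clearly (ii) implies (i).

Assume (i), and suppose that the rows $N_1,\dots,N_s$ and the column set $J$ form a forbidden submatrix of odd order $s$. Let $x_j=1/2$ on $J$ and $x_j=0$ elsewhere. By (i), some random binary vector $X$ with mean $x$ satisfies $\E f_y(X)\ge f_y(x)$. Concavity gives $\E\min\{1,X(N)\}\le\min\{1,x(N)\}$ for all $N\in\N$. As the weights in \eqref{eq:cover} are positive, all of these are equalities. Since $x(N_l)=1$, we get $X(N_l)\ge1$ almost surely for each $l\in[s]$. Now $X$ vanishes outside $J$, so summing over $l$ gives $2X(J)\ge s$. Hence $X(J)\ge(s+1)/2$, which contradicts $\E X(J)=s/2$.
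\end{proof}

Balancedness can be tested in polynomial time \cite{CCV}. It holds when $m\le2$, since a minimal forbidden submatrix has three pairwise incomparable rows. It also holds when customers and sites lie on a tree and utility decreases with distance \cite{Tam}. Theorem~5.2 of \cite{GWCD} concerns an extended formulation whose projection is $\CP_y$, so it too holds exactly when $M$ is balanced.

\section{Strength of formulation (GSF)}\label{sec:main}

Let $\Gamma(\kappa)$ and $\Gamma_\CF(\kappa)$ be the suprema of $\nu_\LP/\nu^*$ and $\nu_\CF/\nu^*$ over all instances of spread at most $\kappa$. Define
\[
C_0=\frac1{4\sqrt{e-1}}\approx0.1907,\qquad\rho(\kappa)=1-\frac{\kappa-1}{e(\kappa+1)},\qquad R(\kappa)=\max\Big\{C_0\sqrt\kappa,\ \frac1{\rho(\kappa)}\Big\}.
\]

\begin{theorem}\label{thm:main}
For every $\kappa\ge1$:
\begin{enumerate}
\item[(i)] $R(\kappa)\le\Gamma(\kappa)\le C_0\sqrt\kappa+8\kappa^{1/3}$;
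\item[(ii)] $(\sqrt\kappa+3)/8\le\Gamma_\CF(\kappa)\le\min\{\sqrt\kappa/8+2,\ 1+(\kappa+1)(\kappa-1)^3/16\}$;
\item[(iii)] every instance of spread at most $\kappa$ satisfies $\rho(\kappa)\,\nu_\LP\le\nu_\CF\le\nu_\HH\le\nu_\LP$.
\end{enumerate}
\end{theorem}

Part (iii) gives $\Gamma\le\Gamma_\CF/\rho$. Together with (i) and (ii), this yields
\begin{equation}\label{eq:cons}
\lim_{\kappa\to\infty}\frac{\Gamma(\kappa)}{R(\kappa)}=1,\qquad
\Gamma(\kappa)=R(\kappa)+O((\kappa-1)^3)\ \text{ as }\kappa\to1,\qquad
\Gamma(\kappa)\le1.04\,R(\kappa)+3.2 .
\end{equation}
Part (iii) also shows that the true convex hulls would lower the LP bound by a factor of at most $e/(e-1)$. Their worst-case gap is still of order $\sqrt\kappa$.

\subsection{Upper bounds}

We round an LP solution at random and let the follower react. For one customer, the utilities $A'$ and $B$ offered by the two firms are then correlated, whereas the LP is bounded by an expression in which they are independent. The following lemma bounds the cost of this correlation. Its proof is in Appendix~\ref{app:one}.

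\begin{lemma}\label{lem:one}
Let $A,A',B$ take values in $[1,\kappa]$, with $A$ independent of $B$, and let $V=\E\,h(A',B)$.
\begin{enumerate}
\item[(i)] If $A$ and $A'$ have the same law, then
\[
\E\,h(A,B)\le\min\{\sqrt\kappa/8+2,\ 1+(\kappa+1)(\kappa-1)^3/16\}\,V .
\]
\item[(ii)] If $\Pb(A'>t)\ge1-e^{-\Pb(A>t)}$ for all $t$, then $\E\,h(A,B)\le(C_0\sqrt\kappa+8\kappa^{1/3})\,V$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main} and of part (iii)]
Let $x$ attain $\nu_\LP$. By Srinivasan's rounding theorem \cite{Sri}, there is a random $X\in\X$ with
\[
\Pb(X(N)=0)\le\prod_{j\in N}(1-x_j)\le e^{-x(N)}\qquad\text{for all }N\subseteq[n].
\]
Let $y(X)$ be a best response to $X$. Put $A_i'=a_i(X)$ and $B_i=a_i(y(X))$, and let $A_i$ be as in \eqref{eq:prob}, independent of $X$. Then $\Pb(A_i'>t)\ge1-e^{-\Pb(A_i>t)}$, and
\begin{equation}\label{eq:two}
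\nu_\LP\le\E f_{y(X)}(x)=\sum_iw_i\,\E\,h(A_i,B_i),\qquad
\nu^*\ge\E\,g(X,y(X))=\sum_iw_i\,\E\,h(A_i',B_i).
\end{equation}
Lemma~\ref{lem:one}(ii) now gives the upper bound in (i).

For (ii), draw $X$ from an optimal solution $\lambda$ of (CF), and let $A_i$ be an independent copy of $A_i'$. Then $\nu_\CF\le\sum_iw_i\,\E\,h(A_i,B_i)$, the second inequality in \eqref{eq:two} still holds, and Lemma~\ref{lem:one}(i) applies.

For (iii), return to the rounded solution. It satisfies $\Pb(A_i'>t)\ge(1-1/e)\Pb(A_i>t)$. For $b\in[1,\kappa]$, integrating this against the derivative of $h(\cdot,b)$ over $[1,\kappa]$ gives
\[
\E\,h(A_i',b)\ge(1-1/e)\,\E\,h(A_i,b)+h(1,b)/e .
\]
Since $b\le\kappa$, we have $h(1,b)\ge2h(\kappa,b)/(\kappa+1)$. The right-hand side is therefore at least $\rho(\kappa)\,\E\,h(A_i,b)$. Hence $\E\,g(X,y)\ge\rho(\kappa)f_y(x)\ge\rho(\kappa)\nu_\LP$ for every $y\in\Y$, and the law of $X$ is a feasible $\lambda$.
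\end{proof}

\subsection{Lower bounds}

Let $\F$ be a family of sets with union $E$, and let $p\le|\F|$, $q\in(0,1)$ and $t\in[1,\kappa]$. Replace every element of $E$ by $d$ customers. This gives $m=d|E|$ customers, each with demand $1/m$. There are two kinds of sites.
\begin{itemize}
\item Each set in $\F$ gives a \emph{regional} site, with utility $t$ for the customers in that set and $1$ for all others.
\item Each customer has a \emph{local} site, with utility $\kappa$ for her and $1$ for all others.
\end{itemize}
Let $r=|\F|+\lceil(1-q)m\rceil$ and $\delta=(|\F|+p+1)/m$, and put
\[
\nu^-=(1-q)h(t,\kappa)+q\,h(1,t),\qquad\nu^+=(1-q)h(t,\kappa)+q/2 .
\]

\begin{lemma}\label{lem:inst}
\begin{enumerate}
\item[(i)] If any $p$ sets of $\F$ leave at least a fraction $q$ of $E$ uncovered, then $\nu^*\le\nu^-+\delta$.
\item[(ii)] Let $x\in[0,1]^\F$ have sum $p$ and cover every element with weight at least $s\in(0,1]$. Then $f_y(x)\ge s(\nu^+-\delta)$ for all $y\in\Y$.
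\item[(iii)] For $q=1/e$, some $t\in[1,\kappa]$ satisfies $\nu^+/\nu^-\ge R(\kappa)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Given the leader's sites, choose a set $C$ of $\lceil(1-q)m\rceil$ customers that includes all those covered by the leader's regional sites. The follower opens all regional sites and the local sites of $C$. At most $p$ customers have their local site opened by the leader. Any other customer gives the leader a share of at most $h(t,\kappa)$ if she is in $C$, and at most $h(1,t)$ otherwise. The total is at most $\nu^-+(p+1)/m$.

(ii) In \eqref{eq:prob} we have $\Pb(A_i\ge t)\ge s$, so $\E\,h(A_i,b)\ge s\,h(t,b)$. At most $r$ customers have $a_i(y)>t$. Therefore
\[
f_y(x)\ge s\Big(\frac12-\frac rm\Big(\frac12-h(t,\kappa)\Big)\Big),
\]
and the claim follows from $r/m\le1-q+\delta$.

(iii) The choice $t=\kappa$ gives the ratio $1/\rho(\kappa)$. This suffices when $\kappa<e-1$. Otherwise $t=\sqrt{\kappa/(e-1)}$ is also admissible, and it gives
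\[
\frac{\nu^+}{\nu^-}\ge\frac{q/2}{(1-q)t/\kappa+q/t}=\frac t4=C_0\sqrt\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
For (i), we use the standard gap example for maximum coverage. Let $p\ge2$, let $E$ consist of the $p$-subsets of $[p^2]$, and let the $j$-th set of $\F$ consist of those that contain $j$. The vector $x_j=1/p$ covers every element with weight $1$. Any $p$ sets leave uncovered the fraction
\[
q=\prod_{l=0}^{p-1}\Big(1-\frac p{p^2-l}\Big),
\]
which tends to $1/e$. By Lemma~\ref{lem:inst}, $\Gamma(\kappa)\ge(\nu^+-\delta)/(\nu^-+\delta)$. Take $t$ from Lemma~\ref{lem:inst}(iii), and let $d\to\infty$ and then $p\to\infty$.

For (ii), take $p=1$, $\F=\{\{1\},\{2\}\}$, $x=(1/2,1/2)$, $q=s=1/2$ and $t=\sqrt\kappa$. For $p=1$, \eqref{eq:cover} is linear on the feasible set, so $\nu_\CF=\nu_\LP$. Letting $d\to\infty$ gives $\Gamma_\CF(\kappa)\ge\nu^+/(2\nu^-)=(\sqrt\kappa+3)/8$.
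\end{proof}

\section{Optimality of (GSF) among certifiable relaxations}\label{sec:hard}

One might hope to reduce the gap by adding further cuts. Call an upper bound $U(I)\ge\nu^*(I)$, defined on rational instances $I$, \emph{certifiable} if the set of pairs $(I,\tau)$ with $\tau$ rational and $U(I)\le\tau$ belongs to NP.

Consider any LP relaxation with polynomially many variables, in which each inequality has polynomial size and can be verified in polynomial time from a short witness. Its bound is certifiable, since a basic optimal dual solution, together with the witnesses of the rows it uses, is a certificate. The number of inequalities may be exponential, and their separation may be NP-hard. This covers (GSF), where the witness is $(y,\ell_1,\dots,\ell_m)$, as well as (EF). The use of dual certificates to limit linear descriptions is due to Karp and Papadimitriou \cite{KP}.

\begin{theorem}\label{thm:hard}
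Fix a rational $\kappa>1$ and $0<\varepsilon<R(\kappa)-1$. On instances of spread at most $\kappa$:
\begin{enumerate}
\item[(i)] it is NP-hard to approximate $\nu^*$ within a factor $R(\kappa)-\varepsilon$;
\item[(ii)] no certifiable bound always satisfies $U\le(R(\kappa)-\varepsilon)\nu^*$, unless $\mathrm{NP}=\mathrm{coNP}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:inst}(iii) and continuity, there are rational constants $q<1/e$, $t\in[1,\kappa]$, $\delta_0>0$ and $\tau$ with
\[
(R(\kappa)-\varepsilon)(\nu^-+\delta_0)<\tau<\nu^+-\delta_0 .
\]
Feige \cite[Section 5]{Fei} proved that, for fixed $q<1/e$, it is NP-hard to distinguish set systems in which $p$ sets cover $E$ from those in which any $p$ sets leave at least a fraction $q$ uncovered. We may assume that $\F$ has union $E$. Build the instance of Lemma~\ref{lem:inst} with $d=\lceil(|\F|+p+1)/\delta_0\rceil$. This takes polynomial time and ensures $\delta\le\delta_0$.

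In the first case, Lemma~\ref{lem:inst}(ii) applied to the binary vector of a cover gives $\nu^*>\tau$. In the second case, Lemma~\ref{lem:inst}(i) gives $(R(\kappa)-\varepsilon)\nu^*<\tau$. This proves (i). A bound as in (ii) would satisfy $U\le\tau$ in the second case and $U>\tau$ in the first. The no-instances of an NP-complete problem would then have short certificates.
\end{proof}

By \eqref{eq:cons}, the gap of (GSF) matches this threshold asymptotically at both ends, and is at most $1.04R(\kappa)+3.2$ in between. Formulation (CF) beats the threshold for large $\kappa$ and for $\kappa$ near $1$. There is no contradiction, because (CF) has exponentially many variables and its pricing problem is a $p$-median problem.

\section{The gap for fixed budgets}\label{sec:budgets}

The instances above use $r$ much larger than $p$. Let $\Gamma(p,r,\kappa)$ be the worst-case value of $\nu_\LP/\nu^*$ when the budgets are also fixed.

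\begin{theorem}\label{thm:budgets}
\begin{enumerate}
\item[(i)] If $p>r$, then $\displaystyle\frac p{2(p-r)}\le\sup_\kappa\Gamma(p,r,\kappa)\le\frac{4(p+r)}{p-r}$.
\item[(ii)] If $p=r$, then $\Gamma(p,r,\kappa)=\Theta(\ln\kappa/\ln\ln\kappa)$ as $\kappa\to\infty$, with absolute constants.
\item[(iii)] If $p<r$, then as $\kappa\to\infty$, with constants depending only on $r/p$,
\[
\Gamma(p,r,\kappa)=\Theta\bigg(\frac{\exp\big(\sqrt{2\ln(r/p)\ln\kappa}\,\big)}{\sqrt{\ln\kappa}}\bigg).
\]
\end{enumerate}
The same statements hold with $\nu_\HH$ or $\nu_\CF$ in place of $\nu_\LP$.
\end{theorem}

The proof, in Appendix~\ref{app:budgets}, rests on the share that the leader can always secure. Let $\sigma(p,r,\kappa)$ be the infimum of $\nu^*$ over the instances with these parameters, and put $\gamma=p/r$. For $k\ge1$ and $t_1,\dots,t_k\in[1,\kappa]$, set $t_0=t_{k+1}=1$ and
\[
\Psi(t)=\frac{\sum_{j=0}^k\gamma^jh(t_j,t_{j+1})}{\sum_{j=0}^k\gamma^j}.
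\]
Let $\psi$ be the infimum of $\Psi(t)$ over all $k$ and $t$.

\begin{proposition}\label{prop:share}
If $p\le r$, then $\sigma(p,r,\kappa)=\psi$. If $p>r$, then $\frac{p-r}{4(p+r)}\le\sigma(p,r,\kappa)\le\psi$.
\end{proposition}

The proof is in Appendix~\ref{app:share}. Its upper bound uses a graded version of the Condorcet cycle. The case $p>r=1$ is essentially the problem of undominated committees, for which \cite{CLRVW,SNL} give better constants. We take from Song et al.\ \cite{SNL} the idea of combining a fixed point with a quantile threshold; see also the exposition \cite{CRW}. A union bound in their argument already gives a positive share for all $p>r$, of order $((p-r)/p)^2$ when $r$ is close to $p$. Our fixed-point map is different and gives the correct order $(p-r)/p$.

\section{Conclusions}\label{sec:concl}

The improved submodular inequalities describe $\conv(\U_y)$ exactly when the customers' rankings are balanced. In general they do not, but the formulation they define has asymptotically the best worst-case gap of any certifiable relaxation, unless $\mathrm{NP}=\mathrm{coNP}$. We have not determined $\Gamma(\kappa)$ exactly for intermediate $\kappa$. Our extremal instances also use general utilities. The gap for planar distance-based utilities, which is very small in most experiments of \cite{GWCD}, remains open.

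\appendix

\section{An example with $\conv(\U_y)\ne\CP_y$}\label{app:ex}

Let $m=n=3$, $r=2$ and $w_i=1/3$. Let $v_{ii}=1$ and $v_{ij}=2$ for $j\ne i$. Every $y\in\Y$ has $a_i(y)=2$ for all $i$. When $x$ has $0,1,2,3$ ones, $g(x,y)$ equals $0,\frac49,\frac12,\frac12$, respectively. Hence
\[
\eta\le\tfrac7{18}+\tfrac1{18}(x_1+x_2+x_3)
\]
is valid for $\U_y$. At $x=(\frac12,\frac12,\frac12)$ it reads $\eta\le\frac{17}{36}$, whereas $f_y(x)=\frac12$. The same rankings arise in the plane, with sites at the vertices of an equilateral triangle and customers at the midpoints of its sides.

The error in \cite{GWCD} lies in the proof of Lemma~B.1. That proof assumes that, for convex $f$, the convex hull of $\{(\zeta,x)\in\R\times\{0,1\}^n:\zeta\le f(x)\}$ still satisfies $\zeta\le f(x)$. For $f(x)=\max\{x_1,x_2\}$, however, the hull contains the point with $\zeta=1$ and $x=(\frac12,\frac12)$.

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

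For $a,b\in[1,\kappa]$, define
\[
\alpha(a)=\sqrt{h(a,\kappa)},\quad\beta(b)=\sqrt{h(1,b)},\quad
\tilde\alpha(a)=\frac{\sqrt\kappa\,(a-1)}{\sqrt a\,(a+\kappa)},\quad\tilde\beta(b)=\frac{\sqrt b\,(\kappa-b)}{\kappa(1+b)} .
\]
We omit the arguments when they are $a$ and $b$. Monotonicity of $h$ gives $\alpha^2\le h$ and $\beta^2\le h$. Moreover, $\tilde\alpha^2\le\kappa a/(a+\kappa)^2\le\alpha^2$ and $\tilde\beta^2\le b/(1+b)^2\le\beta^2$.

\begin{lemma}\label{lem:point}
For all $a,b\in[1,\kappa]$, we have $h\le\alpha^2+\beta^2+\frac{\sqrt\kappa}2\tilde\alpha\tilde\beta$ and $(\tilde\alpha+\tilde\beta)^2\le h$.
\end{lemma}
\begin{proof}
Direct calculation gives $h-\alpha^2=h\,\frac{\kappa-b}{a+\kappa}$ and $h-\beta^2=h\,\frac{b(a-1)}{a(1+b)}$. Using $h\le\frac12\sqrt{a/b}$, we obtain
\[
h-\alpha^2-\beta^2\le\frac{(h-\alpha^2)(h-\beta^2)}h=h\,\frac{b(a-1)(\kappa-b)}{a(1+b)(a+\kappa)}\le\frac{\sqrt\kappa}2\,\tilde\alpha\tilde\beta .
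\]
For the second inequality, put $z=a/b$, $s=1/a$ and $t=b/\kappa$, so that $s,t\in(0,1]$. Then
\[
\frac{\tilde\alpha}{\sqrt h}=(1-s)\frac{\sqrt{t(1+z)}}{1+zt},\qquad\frac{\tilde\beta}{\sqrt h}=(1-t)\frac{\sqrt{s(1+z)}}{1+zs}.
\]
Now $(1+t)(1+zt)\ge1+t(1+z)\ge2\sqrt{t(1+z)}$, and likewise for $s$. Therefore
\[
\frac{\tilde\alpha+\tilde\beta}{\sqrt h}\le\frac{(1-s)(1+t)+(1-t)(1+s)}2=1-st\le1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}(i)]
By Lemma~\ref{lem:point}, independence and equality of the laws,
\[
\E\,h(A,B)\le2V+\frac{\sqrt\kappa}2\,\E\tilde\alpha(A')\,\E\tilde\beta(B)
\le2V+\frac{\sqrt\kappa}8\Big(\E\big[\tilde\alpha(A')+\tilde\beta(B)\big]\Big)^2\le\Big(2+\frac{\sqrt\kappa}8\Big)V .
\]
For the other bound, let $(A'',B'')$ be an independent copy of $(A',B)$. On $[1,\kappa]^2$ we have $|\partial_a\partial_bh|=|a-b|/(a+b)^3\le(\kappa-1)/8$. Hence
\[
2\big(\E\,h(A,B)-V\big)=\E\big[h(A',B'')+h(A'',B)-h(A',B)-h(A'',B'')\big]\le(\kappa-1)^3/8 .
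\]
Since $V\ge1/(\kappa+1)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}(ii)]
As $h\le1$, we may assume that $V<1/(C_0\sqrt\kappa)<6/\sqrt\kappa$. Put $\theta=\kappa^{1/3}$. If $a\le\theta$, then $h\le\theta\beta^2$. If $a>\theta$, we use Lemma~\ref{lem:point} with $\tilde\alpha\tilde\beta\le\alpha\beta$. Setting $D=\E[\alpha(A);A>\theta]$, we obtain by independence
\[
\E\,h(A,B)\le\E\,\alpha(A)^2+\theta\,\E\,\beta(B)^2+\frac{\sqrt\kappa}2\,D\,\E\,\beta(B).
\]
We have $\E\,\beta(B)^2\le V$. The hypothesis gives $\Pb(A>t)\le2\Pb(A'>t)$ for all $t$, and $\alpha$ is increasing, so $\E\,\alpha(A)^2\le2\E\,\alpha(A')^2\le2V$. Thus $D\le\sqrt{2V}$ and
\begin{equation}\label{eq:split}
\E\,h(A,B)\le(2+\theta)V+\frac{\sqrt\kappa}2\,D\,\E[\beta(B);A'\le\theta]+\frac{\sqrt\kappa}2\,D\,\E[\beta(B);A'>\theta].
\end{equation}
Let $u=\Pb(A>\theta)$. If $u=0$, then $D=0$ and we are done, so assume $u>0$.

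\emph{The second term of \eqref{eq:split}.} Let $V_1=\E[h(A',B);A'>\theta]$ and $V_0=V-V_1$. For $t\ge\theta$ we have $\Pb(A>t)\le u$, so concavity of $s\mapsto1-e^{-s}$ gives $\Pb(A'>t)\ge\frac{1-e^{-u}}u\Pb(A>t)$. Hence
\[
\E[\alpha(A)^2;A>\theta]\le\frac u{1-e^{-u}}\,\E[\alpha(A')^2;A'>\theta]\le\frac{uV_1}{1-e^{-u}} .
\]
Also $\Pb(A'\le\theta)\le e^{-u}$. The Cauchy--Schwarz inequality now gives
\[
D\le u\sqrt{\frac{V_1}{1-e^{-u}}},\qquad\E[\beta(B);A'\le\theta]\le\sqrt{e^{-u}V_0}.
\]
The function $u^2/(e^u-1)$ increases on $(0,1]$, because $(2-u)e^u-2\ge0$ there. The product of the last two bounds is therefore at most $\sqrt{V_0V_1/(e-1)}\le2C_0V$. So the second term is at most $C_0\sqrt\kappa\,V$.

\emph{The third term of \eqref{eq:split}.} Let $a>\theta$. If $b\ge\theta$, then $h\ge\theta/(2b)\ge\theta\beta^2/2$. If $b<\theta$, then $2h>1\ge\beta$. In both cases $\beta\le\sqrt{2h/\theta}+2h$. By Jensen's inequality, $\E[\beta(B);A'>\theta]\le\sqrt{2V/\theta}+2V$. With $D\le\sqrt{2V}$, the third term is at most
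\[
\big(\sqrt{\kappa/\theta}+\sqrt{2\kappa V}\big)V\le\big(\theta+\sqrt{12}\,\kappa^{1/4}\big)V\le5\theta V .
\]
Adding the three terms and using $2\le2\theta$ completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:share}}\label{app:share}

\begin{proof}
\emph{Upper bound, for all $p$ and $r$.} Fix $t_1,\dots,t_k$. Put $m_j=p^jr^{k-j}$ for $0\le j\le k$, and $n_j=m_j/p=m_{j-1}/r$ for $j\in[k]$. Take $m=\sum_jm_j$ customers with equal demands. The sites are all maps $\pi:[m]\to\{0,\dots,k\}$ that take each value $j\in[k]$ exactly $n_j$ times, and $v_{i\pi}=t_{\pi(i)}$. These maps are not constant, so there are at least $m\ge p+r$ sites.

Let $x\in\X$. For every $\tau\ge1$, at most $\sum_{j:\,t_j>\tau}m_j$ customers have $a_i(x)>\tau$. By sorting, we can partition the customers into sets $C_0,\dots,C_k$ with $|C_j|=m_j$ and $a_i(x)\le t_j$ on $C_j$. For each $j\in[k]$, split $C_{j-1}$ into $r$ blocks of size $n_j$. For $l\in[r]$, let $\pi_l$ equal $j$ on the $l$-th block of $C_{j-1}$ for each $j\in[k]$, and $0$ elsewhere. These are $r$ distinct sites, and the follower opens them. Then $a_i(y)\ge t_{j+1}$ on $C_j$ for $0\le j\le k$. Hence $g(x,y)\le\sum_jm_jh(t_j,t_{j+1})/m=\Psi(t)$, which proves $\sigma\le\psi$.

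\emph{Lower bound for $p\le r$.} For $a\in[1,\kappa]$, define
\[
\varphi(a)=\inf\Big\{\sum_{j=0}^k\gamma^j\big(h(t_j,t_{j+1})-\psi\big):\ k\ge1,\ t_0=a,\ t_1,\dots,t_k\in[1,\kappa],\ t_{k+1}=1\Big\}.
\]
This function is nondecreasing, and $\varphi(1)\ge0$ by the definition of $\psi$. So $\varphi$ is finite and nonnegative. Placing $a$ in front of a sequence that starts at $b$ shows that
\begin{equation}\label{eq:bell}
h(a,b)\ge\psi+\varphi(a)-\gamma\varphi(b)\qquad\text{for all }a,b\in[1,\kappa].
\end{equation}
Let $x\in\X$ maximize $\sum_iw_i\varphi(a_i(x))$, and let $y\in\Y$. A uniformly random $p$-subset of $y$ contains a given customer's best site in $y$ with probability at least $\gamma$. By the maximality of $x$,
\[
\sum_iw_i\varphi(a_i(x))\ge\gamma\sum_iw_i\varphi(a_i(y)).
\]
Summing \eqref{eq:bell} over the customers gives $g(x,y)\ge\psi$.

\emph{Lower bound for $p>r$.} Fix a best response $y(x)$ for each $x\in\X$. Given a distribution $\lambda$ on $\X$, draw $X$ and $X'$ independently from it, and let $Z$ be a uniformly random $(p-r)$-subset of $X'$. Extend $y(X)\cup Z$ to a set of size $p$ by a fixed rule. The law of the result depends continuously on $\lambda$. By Brouwer's theorem, we may choose $\lambda$ so that this law is again $\lambda$.

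Fix a customer $i$, and put $A=a_i(X)$, $B=a_i(y(X))$ and $\varepsilon=(p-r)/p$. Let $\tau$ be a median of $A$, so that $\Pb(A<\tau)\le\frac12\le u:=\Pb(A\le\tau)$. The set $Z$ is independent of $B$, and $\Pb(a_i(Z)>\tau)\ge\varepsilon(1-u)$. The fixed-point property therefore gives $u\le\Pb(B\le\tau)(1-\varepsilon+\varepsilon u)$. Since $u\ge\frac12$,
\[
\Pb(B\le\tau)\ge\frac u{1-\varepsilon+\varepsilon u}\ge\frac1{2-\varepsilon}=\frac p{p+r}.
\]
It follows that
\[
\E\,h(A,B)\ge\tfrac12\Pb(A\ge B)\ge\tfrac12\big(\Pb(B\le\tau)-\Pb(A<\tau)\big)\ge\frac{p-r}{4(p+r)} .
\]
Summing over the customers gives the same lower bound on $\E\,g(X,y(X))$, and hence on $\nu^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:budgets}}\label{app:budgets}

\begin{proof}
We start with the symmetric-game argument used for stable lotteries \cite{CJMW}. If both firms choose $r$ sites, then $g(x,y)+g(y,x)=1$. By the minimax theorem, some distribution on $\Y$ earns at least $\frac12$ against every $y\in\Y$. If $p\ge r$, add $p-r$ sites to the sampled set. If $p<r$, keep a uniformly random $p$-subset of it. This shows that $\frac12\min\{1,\gamma\}\le\nu_\CF\le\nu_\HH\le\nu_\LP\le1$. The worst-case gap of each of the three relaxations therefore lies between $\min\{1,\gamma\}/(2\sigma)$ and $1/\sigma$. It remains to estimate $\sigma$ by Proposition~\ref{prop:share}. Write $L=\ln\kappa$.

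(i) The upper bound on the gap is immediate. For the lower bound, take $t_j=\kappa^{j/k}$ for $j\in[k]$. As $\kappa\to\infty$, $\Psi(t)$ tends to $\gamma^k/\sum_{j=0}^k\gamma^j$. As $k\to\infty$, this tends to $1-1/\gamma=(p-r)/p$.

(ii) Let $L$ be large. Taking $k=\lfloor L/\ln L\rfloor$ and $t_j=\kappa^{j/k}$ gives
\[
\psi\le\kappa^{-1/k}+\frac1{k+1}\le\frac{1+\ln L}L .
\]
Conversely, let $\Delta=\frac12\ln L$. We claim that for all $a,b\in[1,\kappa]$,
\[
h(a,b)\ge\frac{\ln(a/b)+\Delta}{2(L+\Delta)} .
\]
If $a\ge b$, the right-hand side is at most $\frac12$. If $\ln(a/b)\le-\Delta$, it is at most $0$. Otherwise $h(a,b)\ge1/(1+\sqrt L)\ge\Delta/(2(L+\Delta))$ for large $L$. This proves the claim. Along a sequence with $t_0=t_{k+1}$, the logarithms sum to zero, so $\psi\ge\Delta/(2(L+\Delta))$. Thus $\psi=\Theta(\ln L/L)$.

(iii) Let $\Lambda=\ln(r/p)$ and $s=\sqrt{2L/\Lambda}$, so that $\gamma^s=\exp(-\sqrt{2\Lambda L})$. It suffices to show that $\psi=\Theta(s\gamma^s)$ as $s\to\infty$.

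For the upper bound, take $k=\lfloor s\rfloor$ and $t_{j+1}=t_j\gamma^{-(k-1-j)}$ for $0\le j<k$. This is admissible because $\ln t_k=\Lambda k(k-1)/2\le L$. Each term in the numerator of $\Psi(t)$ is at most $\gamma^{k-1}$, so $\psi\le(s+1)\gamma^{s-2}$.

For the lower bound, extend any admissible sequence periodically, with period $k+1$. Then
\[
\Psi(t)=(1-\gamma)\sum_{j\ge0}\gamma^jh(t_j,t_{j+1}).
\]
Let $K=\lfloor s-(\ln s)/\Lambda\rfloor$. If $t_{j+1}<t_j$ for some $j<K$, then the $j$-th term of the sum is at least $\gamma^K/2\ge s\gamma^s/2$. Otherwise $h(t_j,t_{j+1})\ge t_j/(2t_{j+1})$ for all $j<K$, and $\prod_{j<K}t_j/t_{j+1}\ge1/\kappa$. The arithmetic--geometric mean inequality then gives
\[
\sum_{j<K}\gamma^jh(t_j,t_{j+1})\ge\frac K2\exp\Big(-\frac{\Lambda K}2-\frac LK\Big)=\frac K2\,\gamma^s\exp\Big(-\frac{\Lambda(s-K)^2}{2K}\Big).
\]
Since $K/s\to1$ and $(s-K)^2/K\to0$, the last expression is $(\frac12-o(1))\,s\gamma^s$. In both cases $\Psi(t)=\Omega(s\gamma^s)$, uniformly in $k$ and $t$.
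\end{proof}

\end{document}
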